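# Gradient Method with Unsmoothed $L_{1/2}$ Regularization and Momentum for Pi-sigma Networks: Convergence and the Exact Condition on the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***The $L_{1/2}$ penalty is usually smoothed before gradient training, because its derivative is unbounded at the origin. We prove that the method can converge without smoothing, and we determine when it does. Any constant momentum and any ordering of the samples are allowed. For analytic losses with bounded derivatives and the usual learning rate of order $1/m$, the weights converge from almost every initial point to a stationary point of the unsmoothed error, and the pruned weights decay with the exact exponent $1/6$. For pi-sigma networks this holds outside an arbitrarily small part of any bounded set of initial points. For general rates the dividing condition is $\sum\eta_m^{4/3}<\infty$: when it fails, almost no training sequence has a sparse limit. We also find the condition for every $L_p$ penalty with $0<p<1$. No nonsummable rate meets it when $p<(3-\sqrt5)/2$.***

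**Keywords:** Pi-sigma network, gradient method, $L_{1/2}$ regularization, momentum, boundedness, convergence

## 1. Introduction

A pi-sigma network [2] multiplies several linear forms of its input and passes the product through an activation function. Unnecessary weights can be removed by adding the penalty $\lambda\sum|w_i|^{1/2}$ to the error [3]. The derivative of this penalty blows up at zero, so one gradient step can throw an almost pruned weight arbitrarily far away.

The usual remedy is to smooth the penalty near the origin [4, 5]. Mohamed et al. [1] apply it to pi-sigma networks with momentum. They write down the unsmoothed iteration, set it aside because it oscillates, and analyze the smoothed one. Smoothing changes the problem, however. A weight can vanish at a stationary point of the smoothed error only if the corresponding derivative of the loss also vanishes there.

Other approaches also avoid evaluating the singular gradient near zero. They use proximal steps [3, 6], adaptive smoothing [7], decoupled weight decay [8] or reparameterization [9]. The oscillation of the plain method is illustrated numerically in [8]. The convergence theorems for explicit subgradient steps require an objective that is locally Lipschitz [10–12] or weakly convex [13], and the $L_{1/2}$ penalty is neither. We know of no earlier convergence theorem for the plain method that allows a sparse limit.

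This paper determines when the oscillation dies out. With learning rate $\eta$, a pruned weight moves chaotically on the scale $\eta^{2/3}$. It is thrown a distance of order one when it lands within $\eta^2$ of zero. If its position is well spread, this has probability $\eta^{4/3}$ per step. The main difficulty is to prove such spreading for a deterministic iteration with coupled weights, momentum and a changing rate.

For one weight, with no loss, no momentum and a constant rate, the iteration is a relative of Boole's map [14]. Distortion bounds and Borel–Cantelli lemmas are familiar for such intermittent interval maps [15–17], and we borrow that viewpoint. Invariant cones are a standard tool of hyperbolic dynamics. The new estimate is Lemma 7, a distortion bound for the full training iteration.

Section 2 describes the method and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

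## 2. Gradient method with unsmoothed $L_{1/2}$ regularization and momentum

### 2.1. The network and the iteration

Take a network with $P$ inputs, $N$ summation nodes and activation $g$. Collect its weight vectors $\omega_1,\dots,\omega_N$ in $w\in\mathbb R^d$, where $d=NP$. For samples $(\xi^j,o^j)$, $1\le j\le J$, put

$$L_j(w)=\frac J2\Big(o^j-g\Big(\prod_{k=1}^N\omega_k\cdot\xi^j\Big)\Big)^2. \tag{1}$$

We also allow general losses $L_j$. For $\lambda>0$ and $0<p<1$, the error function is

$$E(w)=L(w)+\lambda\sum_{i=1}^d|w_i|^p,\qquad L=\frac1J\sum_{j=1}^JL_j. \tag{2}$$

Let $r(x)=\lambda p\,\mathrm{sgn}(x)|x|^{p-1}$, with $r(0)=0$, act on vectors entrywise. For a momentum coefficient $\mu\in[0,1)$, the method is

$$w^{m+1}=w^m+\mu(w^m-w^{m-1})-\eta_m\big(\nabla\ell_m(w^m)+r(w^m)\big),\qquad w^{-1}=w^0. \tag{3}$$

In cycle $k$, the functions $\ell_{kJ},\dots,\ell_{kJ+J-1}$ are $L_1,\dots,L_J$ in some order. The orders are arbitrary but do not depend on $w^0$. The batch method is the case of a single loss $L_1=L$. The learning rate used in [1] is

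$$1/\eta_m=1/\eta_0+\beta\lfloor m/J\rfloor. \tag{4}$$

Our momentum coefficient is constant, whereas that of [1] depends on the iterates.

### 2.2. Stationary points and the pruning flow

A point $w$ is *stationary* if $\partial_iE(w)=0$ whenever $w_i\ne0$. It is *sparse* if some $w_i=0$. The *pruning flow* solves

$$(1-\mu)\dot w_i=-\partial_iE(w)\quad\text{while }w_i\neq0, \tag{5}$$

and keeps each coordinate at zero once it arrives there. It is uniquely determined by solving at most $d$ smooth systems in succession.

## 3. Convergence Results

We write $\|\cdot\|$ for the $\ell^1$ norm and its operator norm, and $|\cdot|_2$ for the Euclidean norm. Measure means Lebesgue measure. Put $\nu=(1+\mu)/2$ and

$$\alpha=\frac1{(1-p)(2-p)},\qquad \theta_*=(1-p)(\alpha-1),\qquad
\psi(\eta)=\begin{cases}\eta^\alpha,&\alpha>1,\\ \eta/\log(1/\eta),&\alpha=1,\\ \eta,&\alpha<1.\end{cases} \tag{6}$$

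Then $\alpha>1$ exactly when $p>p_*=(3-\sqrt5)/2$. **For $p=1/2$ we have $\psi(\eta)=\eta^{4/3}$ and $\theta_*=1/6$.**

**Assumption (A1).** Each $L_j$ is nonnegative and $C^3$, with bounded derivatives of orders one to three. We fix $K\ge1$ bounding all $|\partial_iL_j|$ and $\|\nabla^2L_j\|$.

**Assumption (A2).** The rates are positive, nonincreasing and constant on each cycle. Moreover $\eta_m\to0$, $\sum\eta_m=\infty$, $\eta_{m+1}\ge\nu\eta_m$ and $\eta_0\le(1-\nu)^2/(2K)$.

**Assumption (A3).** At each stationary point, the Hessian of $E$ in the nonzero coordinates is nonsingular.

Rule (4) satisfies (A2) when $\eta_0$ is small. Assumption (A3) is used only in the last sentence of Theorem 4.

**Theorem 1 (convergence without smoothing).** *Let $p>p_*$. Assume (A1), (A2) and rule (4) with $\beta\ge\beta_0=16JK/(1-\mu)$. For almost every $w^0$ the following hold.*

*(a) The sequence $\{w^m\}$ is bounded and $E(w^m)$ converges. Each weight either tends to zero or is eventually bounded away from zero.*

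*(b) If $w_i^m\to0$, then $m^\theta w_i^m\to0$ for every $\theta<\theta_*$, while $\limsup m^{\theta_*}|w_i^m|=\infty$.*

*(c) If $L$ is real analytic near the limit points of $\{w^m\}$, then $w^m$ converges to a stationary point of $E$.*

The losses (1) need not satisfy (A1). The next theorem covers them without assuming that the weights are bounded.

**Theorem 2 (pi-sigma networks).** *Let the losses be (1) with $g$ real analytic. Let $p>p_*$, let $0<s<\alpha-1$, and let $W\subset\mathbb R^d$ be bounded. Use rule (4) with any fixed, sufficiently large $\beta$. As $\eta_0\to0$, for all $w^0\in W$ outside a set of measure $O(\eta_0^s)$, the weights stay in a box independent of $\beta$ and $\eta_0$, converge to a stationary point of $E$, and satisfy Theorem 1(b).*

The last two theorems identify the condition on a general learning rate.

**Theorem 3 (necessity).** *Assume (A1) and (A2). If $\sum\psi(\eta_m)=\infty$, then the initial points from which $w^m$ converges to a sparse point form a null set. This is always the case when $p<p_*$.*

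**Theorem 4 (sufficiency).** *Assume (A1). Let $W$ be a bounded measurable set. Suppose that from almost every point of $W$ the pruning flow tends to a local minimizer of $E$ that is an isolated stationary point. For every $\epsilon>0$ there is $s>0$ with the following property. If (A2) holds and $\sum\psi(\eta_m)\le s$, then for all $w^0\in W$ outside a set of measure at most $\epsilon$, the sequence $w^m$ converges to the same minimizer as the flow. Under (A3), every bounded measurable $W$ satisfies the hypothesis.*

If $\sum\psi(\eta_m)<\infty$, the smallness condition is met by starting the schedule at a late cycle. For $p=1/2$ and rates of order $m^{-\gamma}$, the admissible range is therefore exactly $3/4<\gamma\le1$. The classical conditions $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$ are not enough.

## 4. Proofs

Assume (A1) and (A2). Let $\mathbb P$ be the law of $w^0$ with density $2^{-d}e^{-\|w\|}$. It has the same null sets as Lebesgue measure, and the two are comparable on bounded sets. Put

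$$t_n=\sum_{m<n}\eta_m,\qquad \sigma_m=\eta_m^{1/(2-p)},\qquad \kappa=\frac{4K}{1-\nu}.$$

Then $\eta_m\le\sigma_m\le1$ and $\eta_mr(\varepsilon\sigma_m)=\lambda p\,\sigma_m\varepsilon^{p-1}$. Define $\delta_1>0$ by $r(\delta_1)=2K$. The usual heavy-ball substitution [18] gives

$$y^m=\frac{w^m-\mu w^{m-1}}{1-\mu},\qquad y^{m+1}=y^m-\frac{\eta_m}{1-\mu}\big(\nabla\ell_m(w^m)+r(w^m)\big). \tag{7}$$

**Auxiliary systems.** Fix a $C^2$ function $\hat r$ on $\mathbb R$, bounded together with its first two derivatives, that equals $r$ for $|x|\ge\delta_1/2$. Put $K_1=K+\sup|\hat r'|$. Choose $\delta\le\delta_1$ so that $|r'(2\delta)|\ge12K_1/(1-\mu)$.

Take a smooth $\chi$ with $\chi(x)=x$ on $(0,\delta]$, $\chi\le2\delta$ and $0\le\chi'\le1$. Let $\tilde r$ be the odd function with $\tilde r=r$ on $(0,\delta]$ and $\tilde r'=r'\circ\chi$ on $(0,\infty)$. Then $\tilde r\le r$ on $(0,\infty)$, and $-\tilde r'\ge12K_1/(1-\mu)$.

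Let $I$ be a set of coordinates, with complement $S$. The *system $(n_0,I)$* follows (3) for $m<n_0$. For $m\ge n_0$ it replaces $r$ by $\tilde r$ on $I$ and by $\hat r$ on $S$. Coordinate $i$ is *singular at time $m$* if $m<n_0$ or $i\in I$.

Lemmas 5–9 apply in two settings:

- the system $(n_0,I)$ with $n_0<\infty$;
- the original iteration under rule (4) with $\beta\ge\beta_0$, for which we set $n_0=\infty$ and $I=\{1,\dots,d\}$.

In the first setting the positive constants $c,C$ may depend on an upper bound for $t_{n_0}$. Otherwise the constants in these lemmas do not depend on the rates or the sample orders. We write $\asymp$ for two-sided bounds with such constants.

**The linearized equation.** Along a trajectory whose singular coordinates are nonzero, consider

$$u^{k+1}-(1+\mu)u^k+\mu u^{k-1}=(D_k-\eta_kH_k)u^k+f^k,\qquad u^{-1}=u^0. \tag{8}$$

Without the *sources* $f^k$, this is the linearization of the system. The matrix $D_k$ is diagonal. Its entry $D_{k,i}$ is $-\eta_kr'(w_i^k)>0$ or $-\eta_k\tilde r'(w_i^k)>0$ at singular coordinates, and zero elsewhere. The matrix $H_k$ contains the remaining terms, so $\|H_k\|\le K$ for $k<n_0$ and $\|H_k\|\le K_1$ afterwards.

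Regard $D_{k,i}$ as a function of $w_i^k$, and let $x$ denote $|w_i^k|$ or $\chi(|w_i^k|)$ as appropriate. Then $D_{k,i}=\lambda p(1-p)(\sigma_k/x)^{2-p}$. Hence $|D_{k,i}'|\le2D_{k,i}/x$ and $x(1+D_{k,i})\ge c\sigma_k$, which gives

$$\frac{|D_{k,i}'|}{1+D_{k,i}}\le\frac{C D_{k,i}}{\sigma_k}. \tag{9}$$

For a solution of (8), put

$$A_k=\|u^k\|,\qquad q_k=\|D_ku^k\|,\qquad Z_k=A_k-\mu A_{k-1},\qquad M_k=\nu A_k-\mu A_{k-1}.$$

Solve (8) for $(1+\mu+D_k)u^k$ and take norms. For $k<n_0$ this gives

$$Z_{k+1}\ge Z_k+q_k-K\eta_kA_k-\|f^k\|. \tag{10}$$

The condition $M_k\ge0$ means $Z_k\ge(1-\nu)A_k$. Also $M_{k+1}=\nu Z_{k+1}-\mu(1-\nu)A_k$ and $\nu-\mu=1-\nu$. So (10) and (A2) give, for $k<n_0$,

$$M_k\ge0\ \Longrightarrow\ M_{k+1}\ge\tfrac12(1-\nu)^2A_k+\nu\big(q_k-\|f^k\|\big). \tag{11}$$

For the later times put

$$a_k=\|u_I^k\|,\qquad z_k=a_k-\mu a_{k-1},\qquad b_k=\max\big\{\|u_S^k-\mu u_S^{k-1}\|,\ (1-\mu)\|u_S^k\|\big\}.$$

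For $k\ge n_0$, the same computation on $I$ gives $z_{k+1}\ge z_k+q_k-K_1\eta_kA_k-\|f^k\|$. On $S$, equation (8) gives $b_{k+1}\le b_k+K_1\eta_kA_k+\|f^k\|$. If $b_k\le2z_k$, then $A_k\le3a_k/(1-\mu)$, and the choice of $\delta$ gives $K_1\eta_kA_k\le q_k/4$. Thus

$$b_k\le2z_k\ \Longrightarrow\ z_{k+1}\ge z_k+\tfrac34q_k-\|f^k\|,\quad b_{k+1}\le b_k+\tfrac14q_k+\|f^k\|. \tag{12}$$

**Lemma 5.** *Let $u$ solve (8) with no source before time $n$.*

*(a) If $n\le n_0$, then for every $m\le n$ we have $M_m\ge0$ and*

$$(1-\nu)e^{\kappa t_m}A_m+\sum_{m\le k<n}e^{\kappa t_k}(q_k+\eta_kA_k)\le e^{\kappa t_n}A_n. \tag{13}$$

*(b) If $n\ge n_0$ and $u_S^{n_0}=0$, then for $n_0\le m\le n$,*

$$b_m\le z_m,\qquad A_m\le Cz_m\le Ca_n,\qquad\sum_{n_0\le k<n}(q_k+\eta_kA_k)\le Ca_n. \tag{14}$$

**Proof.** We have $M_0\ge0$, and (11) preserves this inequality. Since $2K\eta_k/(1-\nu)\le1/2$, (10) then gives $Z_{k+1}\ge e^{-\kappa\eta_k}Z_k+q_k+\eta_kA_k$. Multiplying by $e^{\kappa t_{k+1}}$ and summing proves (a).

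In (b), the inequality $M_{n_0}\ge0$ reads $z_{n_0}\ge(1-\nu)a_{n_0}+b_{n_0}$. By (12) and induction, $b_k\le z_k$ and $z_{k+1}\ge z_k+\frac34q_k$. The bound $(1-\nu)a_k\le z_k$ also persists, because $a_{k+1}=z_{k+1}+\mu a_k$ and $\mu\le\nu$. Together with $z_n\le a_n$ and $\eta_kA_k\le q_k$, these facts give (14). ∎

Define $\mathcal P_nu=u^n$ for $n\le n_0$, and $\mathcal P_nu=(u_I^n,u_S^{n_0})$ for $n>n_0$. By Lemma 5, $\mathcal P_n$ is injective on the $d$-dimensional space of solutions without sources. It therefore maps that space onto $\mathbb R^d$.

**Lemma 6.** *If $u$ has a single source $f$, at a time $m<n$, and $\mathcal P_nu=0$, then $A_m+q_m\le C\|f\|$.*

**Proof.** Suppose first that $n\le n_0$. Then $M_n\le0$. By (11), strict positivity of $M_k$ persists after the source, so $M_k\le0$ for $m<k\le n$. Since $M_m\ge0$, inequality (11) at time $m$ gives the claim. We also get $A_k\le A_m$ for $m\le k\le n$.

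Suppose next that $m\ge n_0$. Then $2z_n-b_n\le0$. By (12), strict positivity of $2z_k-b_k$ persists after the source. Therefore

$$0\ge2z_{m+1}-b_{m+1}\ge z_m+q_m-3\|f\|,$$

and Lemma 5(b), applied up to time $m$, gives the claim.

Finally let $m<n_0<n$. Let $\bar u$ be the solution up to time $n_0$ that has the same source and satisfies $\bar u^{n_0}=0$. Extend it by zero. The first case bounds $\bar u$. The difference $u-\bar u$ has the single source $-\mu\bar u^{n_0-1}$ at time $n_0$, of norm at most $C\|f\|$. The second case bounds this difference at time $n_0$, and (13) then bounds its $A_m+q_m$. ∎

**Lemma 7 (distortion).** *Almost surely no singular coordinate ever vanishes. Let $i$ be singular at time $n$. Let $\mathcal A$ be an event determined by the signs of the singular coordinates before time $n$. For every Borel set $U\subset\mathbb R$ and every $s\in\mathbb R$,*

$$\mathbb P(\mathcal A,\ w_i^n\in U+s)\le e^{C|s|/\sigma_n}\,\mathbb P(\mathcal A,\ w_i^n\in U). \tag{15}$$

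*In particular,*

$$\mathbb P(|w_i^n|\le\varepsilon\sigma_n)\le C\varepsilon\qquad(\varepsilon>0). \tag{16}$$

**Proof.** Let $\Omega_n$ be the open set of initial points whose singular coordinates are nonzero before time $n$. On $\Omega_n$ the map $F(w^0)=\mathcal P_nw$ is $C^2$, and its derivative $F'$ is invertible. Consider the vector field $V=(F')^{-1}\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Along $V$, the velocities $u^k$ of the iterates solve (8) without sources, and $\mathcal P_nu=\mathbf e_i$.

The field $V$ is complete. Indeed, for fixed $n$, Lemma 5 bounds $u^0,\dots,u^n$ uniformly. So $w^0,\dots,w^n$ have limits at any finite end of an integral curve. The recursion then bounds all penalty derivatives before time $n$. Hence no singular coordinate tends to zero, and the limit lies in $\Omega_n$. The flow of $V$ for time $s$ therefore preserves $\mathcal A\cap\Omega_n$ and adds $s$ to $w_i^n$.

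It remains to bound the effect of this flow on $\mathbb P$. The flow translates $F$, so its Jacobian is the ratio of the values of $\det F'$ at the two ends. Let a dot denote differentiation along $V$, and put

$$X^k=\partial w^k/\partial w^0,\qquad B_k=D_k-\eta_kH_k.$$

Then $\dot X$ solves (8) with zero initial values and sources $\dot B_kX^k$.

Take the solution with zero initial values and a single source $f$ at time $m$, and let $T_mf$ be its image under $\mathcal P_n$. Subtracting $X(F')^{-1}T_mf$ gives a solution as in Lemma 6. Its value at time $m$ is $Q_mf$, where $Q_m=-X^m(F')^{-1}T_m$. Hence

$$\|Q_m\|\le C,\qquad |(Q_m)_{jj}|\le C/(1+D_{m,j}).$$

By Jacobi's formula, the derivative of $\log|\det F'|$ along $V$ is

$$\sum_{m<n}\operatorname{tr}\big((F')^{-1}T_m\dot B_mX^m\big)=-\sum_{m<n}\operatorname{tr}(Q_m\dot B_m).$$

By (9) and (A1), its modulus is at most $C\sum_{m<n}(q_m/\sigma_m+\eta_mA_m)$. The logarithm of the initial density changes at rate at most $A_0$.

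If $n_0<\infty$, Lemma 5 bounds the sum of these two quantities by $C/\sigma_n$. If $n_0=\infty$, (13) bounds it by $C\max_{m\le n}e^{\kappa(t_n-t_m)}/\sigma_m$. Rule (4) gives

$$t_n-t_m\le J\eta_0+(J/\beta)\log(\eta_m/\eta_n),$$

and $\kappa J/\beta\le1/2<1/(2-p)$. So the bound is again $C/\sigma_n$.

This proves (15) on $\Omega_n$. Replacing $(U,s)$ by $(U+s,-s)$ gives a matching lower bound, and integrating that bound over $s$ gives (16) on $\Omega_n$. By induction, every $\Omega_n$ has full measure. ∎

Now fix $i\in I$, and write $x_m=w_i^m$ and $y_m=y_i^m$. Call $m$ a *crossing* if $x_mx_{m+1}<0$. The *duration* of a crossing $m$ is $\tau=t_{m'}-t_m$, where $m'$ is the next crossing. If there is none, $\tau=\infty$.

**Lemma 8.** *There are constants $0<\varepsilon_0\le1\le R$ with the following properties. Suppose $R\sigma_m\le\delta$, and write $|x_m|=\varepsilon\sigma_m$. If $\varepsilon\le\varepsilon_0$, then $m$ is a crossing. If $m$ is a crossing, then $\varepsilon\le R$ and*

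$$\min(1,\tau)\asymp\min(1,\eta_m\varepsilon^{-1/\alpha}). \tag{17}$$

*If moreover $|x_m|+|x_{m+1}|\le(1-\mu)\delta$, then*

$$\tau\le\eta_m+C(|x_m|+|x_{m+1}|)^{2-p}. \tag{18}$$

**Proof.** We first show that, at every time $m$,

$$x_m>0\ \Longrightarrow\ x_m-x_{m+1}\le C\eta_m\big(r(x_m)+K\big). \tag{19}$$

We may assume $x_m>x_{m+1}$. Take the maximal interval of times $k\le m$, ending at $m$, on which $x_k>x_{k+1}$. On it $x_k\ge x_m$, and the preceding step is not downward. Hence

$$x_m-x_{m+1}\le\sum_{k\le m}\mu^{m-k}\eta_k\big(r(x_m)+K\big).$$

Since $\eta_k\le\nu^{k-m}\eta_m$ and $\mu<\nu$, (19) follows. The symmetric statement holds for $x_m<0$.

By (19), there is $R\ge1$ such that $\mathrm{sgn}(x_m)x_{m+1}\le\sigma_m$ implies $|x_m|\le R\sigma_m$. This gives $\varepsilon\le R$ at a crossing. It also shows that $\varepsilon\le1$ implies $|x_{m-1}|\le C\sigma_m$, and then

$$\mathrm{sgn}(x_m)x_{m+1}=-\lambda p\,\sigma_m\varepsilon^{p-1}+O(\sigma_m).$$

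So for a small $\varepsilon_0$, the condition $\varepsilon\le\varepsilon_0$ forces a crossing with $|x_{m+1}|\ge c\sigma_m\varepsilon^{p-1}$.

Consider a crossing with $x_m<0<x_{m+1}$, and put $h=y_{m+1}$. By (19),

$$x_{m+1}\le h\le\frac{x_{m+1}-x_m}{1-\mu}\le C\sigma_m\varepsilon^{p-1}.$$

Suppose $h\le\delta$. We use (7) and $x_{k+1}=\mu x_k+(1-\mu)y_{k+1}$. By induction, for $m<k\le m'$,

$$0<x_k\le h,\qquad -\frac{\mu h}{1-\mu}\le y_k\le h,\qquad y_{k+1}\le y_k-\tfrac12\eta_kr(h).$$

Thus $\tau\le\eta_m+Ch^{2-p}$. This gives (18) and the upper bound in (17). If $h>\delta$, then $\eta_m\varepsilon^{-1/\alpha}\ge c$, and that upper bound is trivial.

For the lower bound, let $h'=\min(1,x_{m+1})$. By (19), $x_k$ falls by at most $C\eta_kr(h')$ per step while $x_k\ge h'/2$. Hence

$$\tau\ge t_{m'+1}-t_{m+1}\ge c(h')^{2-p}.$$

This suffices when $\varepsilon\le\varepsilon_0$. Otherwise use $\tau\ge\eta_m$. ∎

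Let $m_1<m_2<\cdots$ be the crossings with $R\sigma_m\le\delta$. Let $\tau_k$ be their durations, and put

$$\varepsilon_k=|x_{m_k}|/\sigma_{m_k},\qquad \bar\eta_k=\eta_{m_k},\qquad \tau_k^*=\min(1,\tau_k).$$

Let $\mathcal F_k$ be generated by $m_k$, the signs of all singular coordinates before $m_k$, and the sign of $x_{m_k}$. This is a filtration, and $\tau_k$ is $\mathcal F_{k+1}$-measurable. If there is no $k$th crossing, we set $m_k=\infty$ and omit the corresponding terms from sums.

**Lemma 9.** *There is $c_1>0$ such that, on $\{m_k<\infty\}$, for $0<s\le1$ and $0<t\le c_1$,*

$$\mathbb P(\varepsilon_k\le s\mid\mathcal F_k)\asymp s, \tag{20}$$

$$\mathbb P(\tau_k^*\ge t\mid\mathcal F_k)\asymp\min\{1,(\bar\eta_k/t)^\alpha\},\qquad
\mathbb E(\tau_k^*\mid\mathcal F_k)\asymp\frac{\bar\eta_k^{\,\alpha+1}}{\psi(\bar\eta_k)}. \tag{21}$$

*If $\alpha\ge1$, then*

$$\mathbb E\sum_k\bar\eta_k^{\,\alpha}\le C\sum_m\psi(\eta_m)+\frac C{\log(1/\eta_0)}. \tag{22}$$

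**Proof.** An atom of $\mathcal F_k$ with $m_k=m$ has the form $\mathcal A\cap\{\pm x_m>0\}\cap\{m\text{ is a crossing}\}$, with $\mathcal A$ as in Lemma 7. By Lemma 8, it contains $\mathcal A\cap\{0<\pm x_m\le\varepsilon_0\sigma_m\}$ and is contained in $\mathcal A\cap\{0<\pm x_m\le R\sigma_m\}$. By (15), the ratios $\mathbb P(\mathcal A,x_m\in U)/|U|$ are comparable for all intervals $U\subset[-R\sigma_m,R\sigma_m]$. This proves (20). The tail estimate follows from (17), and integrating it gives the mean.

Inequality (22) is trivial for $\alpha>1$. For $\alpha=1$, consider the interval of times

$$\Lambda_j=\{m:2^j\le\log(1/\eta_m)<2^{j+1}\}.$$

We have $\sum_{m_k\in\Lambda_j}\tau_k^*\le1+\sum_{m\in\Lambda_j}\eta_m$. Taking expectations and using (21) gives

$$\mathbb E\sum_{m_k\in\Lambda_j}\bar\eta_k\le C2^{-j}\Big(1+\sum_{m\in\Lambda_j}\eta_m\Big).$$

Now sum over the nonempty $\Lambda_j$. ∎

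We return to the original iteration. Call $h_i^m=\eta_m|r(w_i^m)|$ a *kick*. For $w_i^m\ne0$,

$$h_i^m>h\iff|w_i^m|<(\lambda p/h)^{1/(1-p)}\eta_m^\alpha\sigma_m. \tag{23}$$

Let $\rho_m$ be any upper bound for all $|y_i^m-w_i^m|$ and $|y_i^{m+1}-y_i^m|$. By (3), one choice is

$$\rho_m=C\sum_{k\le m}\mu^{m-k}\big(\eta_k+\max_ih_i^k\big). \tag{24}$$

For a set of coordinates $S$ with complement $I$, let $E_S$ be the restriction of $E$ to $\{w_I=0\}$. Put $\gamma_k=J\eta_{kJ}/(1-\mu)$.

**Lemma 10.** *(a) If $|y_i^m|+\rho_m\le\delta_1$, then*

$$|y_i^{m+1}|\le\max\{|y_i^m|-\eta_m,\ 2\rho_m\}. \tag{25}$$

*(b) Suppose $\rho_m\le\rho$ on cycle $k$, and $|y_j^{kJ}|>\delta'\ge4J\rho$ for all $j\in S$. Put $v_k=y_S^{kJ}$ and $G_k=\nabla E_S(v_k)$. Then*

$$v_{k+1}=v_k-\gamma_k(G_k+e_k),\qquad|e_k|_2\le C\|y_I^{kJ}\|+C'\rho, \tag{26}$$

*where only $C'$ depends on $\delta'$. If $C'\gamma_k\le1$, then*

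$$E_S(v_{k+1})\le E_S(v_k)-\tfrac12\gamma_k|G_k|_2^2+\tfrac12\gamma_k|e_k|_2^2. \tag{27}$$

**Proof.** Part (a) is clear if $|y_i^m|\le\rho_m$. Otherwise $w_i^m$ has the sign of $y_i^m$, and $|r(w_i^m)|\ge2K$. By (7), $y_i$ then moves toward zero by an amount between $\eta_m$ and $\rho_m$.

In (b), the coordinates in $S$ keep their signs and have modulus at least $\delta'/2$ throughout the cycle. On that region $r$ is Lipschitz. Each loss occurs once in the cycle, so summing (7) gives (26). The descent inequality for a function with Lipschitz gradient gives (27). ∎

**Lemma 11.** *Use rule (4), and let $0<\theta<1$. Suppose $h_i^m\le\eta_m^\theta$ for all $i$ and all large $m$. Then Theorem 1(a) and (c) hold, and the weights that tend to zero are $O(\eta_m^\theta)$.*

*If the bound on the kicks holds for all $m\ge0$, and $\eta_0$ is below a threshold independent of $w^0$, then*

$$|w_i^m|\le1+\big((E(w^0)+1)/\lambda\big)^{1/p}\quad\text{for all }i,m. \tag{28}$$

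**Proof.** Fix a small $\delta'\le\min(1,\delta_1)/2$. By (24) and (A2), we may take $\rho_m=C\eta_m^\theta$ from some cycle on. Rule (4) gives $\rho_m-\rho_{m+1}\le C\beta\eta_m^{1+\theta}$. So from some cycle on we also have

$$4J\rho_m\le\delta',\qquad4(\rho_m-\rho_{m+1})\le\eta_m/2,\qquad C'\gamma_k\le1.$$

Under the second hypothesis, all of this holds from $m=0$.

By (25), a coordinate with $|y_i^m|\le\delta'$ keeps this property. Since $\rho_{m+1}\ge\rho_m/2$, it also satisfies

$$\big(|y_i^{m+1}|-4\rho_{m+1}\big)_+\le\big(|y_i^m|-4\rho_m-\eta_m/2\big)_+.$$

Once $t_m$ has increased by a further $2\delta'$, we have $|y_i^m|\le4\rho_m$ forever.

The sets $I_k=\{i:|y_i^{kJ}|\le\delta'\}$ therefore increase with $k$. Apply Lemma 10(b) on cycle $k$ with $I=I_k$. By the preceding paragraph,

$$\sum_k\gamma_k|e_k|_2^2\le C\delta'^2+C'\sum_m\eta_m^{1+2\theta}<\infty.$$

Let $\mathcal E_k$ be the value of $E$ at $y^{kJ}$ after the coordinates in $I_k$ are set to zero. Each new element of $I_k$ raises this value by at most $K\delta'$. So (27) shows that $\mathcal E_k$ converges. Since $E(w)\ge\lambda\sum|w_i|^p$, the sequence is bounded, and (a) and the decay bound follow. Under the second hypothesis, choosing first $\delta'$ and then $\eta_0$ small gives $\mathcal E_k\le E(w^0)+1$ for all $k$. This proves (28).

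For (c) we use the standard argument for perturbed gradient systems [19]. Eventually $I_k$ is constant, $\gamma_k\asymp1/k$ and $|e_k|_2\le Ck^{-\theta}$. The Łojasiewicz inequality [20] states that a function $f$ analytic near $\bar v$ satisfies $|f(v)-f(\bar v)|^\vartheta\le C|\nabla f(v)|_2$ near $\bar v$, for some $\vartheta\in[1/2,1)$. Covering the compact limit set by finitely many such neighborhoods gives

$$|\mathcal E_k-\mathcal E_\infty|^\vartheta\le C|G_k|_2$$

for large $k$, where $\mathcal E_\infty=\lim\mathcal E_k$.

Put $s_k=|G_k|_2+k^{-\theta}$ and $\mathcal H_k=\mathcal E_k-\mathcal E_\infty+C_1k^{-2\theta}$. For large $C_1$, (27) gives $\mathcal H_k-\mathcal H_{k+1}\ge c\gamma_ks_k^2$, so $\mathcal H_k$ decreases to zero. Also $\mathcal H_k^\vartheta\le Cs_k$. By concavity,

$$\mathcal H_k^{1-\vartheta}-\mathcal H_{k+1}^{1-\vartheta}\ge c\gamma_ks_k.$$

Thus $\sum\gamma_ks_k<\infty$, and $v_k$ converges by (26). Since $\sum\gamma_k=\infty$, the gradient of $E_S$ vanishes at the limit. ∎

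**Lemma 12.** *Under (A3), all stationary points are isolated, and the pruning flow from almost every point tends to a local minimizer.*

**Proof.** Rescale time to remove the factor $1-\mu$ in (5). A coordinate with $0<|w_i|\le\delta_1$ moves toward zero with speed at least $|r(w_i)|/2\ge1$. Away from zero, speeds are bounded. So limits of flow lines are flow lines, and the flow depends continuously on its initial point.

The nonzero coordinates of a stationary point exceed $\delta_1$ in modulus, so (A3) makes stationary points isolated. Call a set with a fixed pattern of signs and zeros a *face*. Each flow line is bounded, since $E$ decreases along it. After its last coordinate is absorbed, it stays in a compact part of one face, and so it converges to a stationary point. If the Hessian on that face is positive definite, the limit is a local minimizer of $E$, because $\lambda|x|^p\ge K|x|$ for small $x$. The origin is a local minimizer for the same reason.

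Call a point *bad* if its limit is not a local minimizer. We prove by induction on the dimension that the bad points are null in each face $\Phi$. Bad points whose flow lines stay in $\Phi$ lie on countably many stable manifolds of lower dimension. Every other bad flow line leaves $\Phi$ at a point $\bar w\ne0$ of a lower face.

Near $\bar w$, write the points of $\Phi$ as $(x,v)$, where $x$ collects the coordinates that vanish at $\bar w$. We may take them positive. Fix a small $s>0$, and a neighborhood of $\bar w$ of much smaller radius $\rho$. From this neighborhood all $x_i$ are absorbed before time $s$. We claim that any two flow lines starting there with the same $x(0)$ satisfy

$$\|\Delta v(s)\|\ge\tfrac12\|\Delta v(0)\|, \tag{29}$$

where $\Delta$ denotes their difference.

Put $Y=\int_0^{x_i}dx/r(x)$. Before absorption, $\dot Y=-1-\partial_iL/r(x_i)$. Both $x_i$ and $1/r(x_i)$ are multiples of concave powers of $Y$. Hence

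$$|\Delta x_i|\le2r(x_i)|\Delta Y|,\qquad|\Delta(1/r(x_i))|\le2|\Delta Y|/x_i,$$

where $x_i$ on the right is taken on the line absorbed later. Up to its absorption, that line satisfies $\int r(x_i)\,dt\le2\rho$ and $\int dt/x_i\le C$.

Until the first of the two lines is absorbed, Gronwall's inequality gives $|\Delta Y|\le C\int_0^s\|\Delta w\|\,dt$. Afterwards $|\Delta Y|$ does not increase. Therefore

$$\int_0^s\|\Delta x\|\,dt\le C\rho\int_0^s\|\Delta w\|\,dt.$$

For small $\rho$, the equation for $v$ now gives $\|\Delta v(t)-\Delta v(0)\|\le C\int_0^s\|\Delta v\|\,dt'$ on $[0,s]$. For small $s$ this proves (29).

By (29), for fixed $x(0)$ the map $v(0)\mapsto v(s)$ pulls null sets back to null sets. The induction hypothesis and Fubini's theorem show that the bad points of $\Phi$ near $\bar w$ are null. Countably many such neighborhoods suffice. Each bad flow line that leaves $\Phi$ visits one of them at a rational time before leaving, and inside $\Phi$ the flow is a local diffeomorphism. This completes the induction. ∎

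We now prove the theorems. We use Lévy's form of the Borel–Cantelli lemma [21, Ch. VII]: if $0\le Y_k\le1$ and $Y_k$ is $\mathcal F_{k+1}$-measurable, then almost surely $\sum Y_k$ and $\sum\mathbb E(Y_k\mid\mathcal F_k)$ converge or diverge together.

**Proof of Theorem 1.** Let $0<\theta<\theta_*$. By (16) and (23),

$$\mathbb P(h_i^m>\eta_m^\theta)\le C\eta_m^{\alpha-\theta/(1-p)}. \tag{30}$$

The exponent exceeds one, so these probabilities are summable. Lemma 11 therefore applies almost surely. Letting $\theta\uparrow\theta_*$ along a sequence proves (a), (c) and the first part of (b).

Suppose $x_m=w_i^m\to0$. There are infinitely many crossings, since otherwise (7) would make $y_i^m$ diverge. By (18), $\tau_k\to0$, and $\sum\tau_k=\infty$ by (A2). By (21), $\mathbb E(\tau_k^*\mid\mathcal F_k)\le C\bar\eta_k$. Lévy's lemma gives $\sum\bar\eta_k=\infty$ almost surely on this event.

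For each positive integer $M$ and all large $k$, (21) also gives

$$\mathbb P\big(\tau_k^*\ge M\bar\eta_k^{\,1-1/\alpha}\mid\mathcal F_k\big)\ge cM^{-\alpha}\bar\eta_k.$$

So these events occur infinitely often. Since $1-1/\alpha=(2-p)\theta_*$ and $M$ is arbitrary, (18) shows that $\eta_m^{-\theta_*}|x_m|$ is unbounded. ∎

**Proof of Theorem 2.** Take the box given by (28), with $E(w^0)$ replaced by $\sup_WE$. Multiply each $L_j$ by a nonnegative smooth function of compact support that equals one near this box. The new losses satisfy (A1), and they determine $\beta_0$. Let $\beta\ge\beta_0$, and choose $\theta$ with $\alpha-\theta/(1-p)=1+s$.

By (30), the probability that $h_i^m>\eta_m^\theta$ for some $i$ and some $m\ge0$ is at most

$$C\sum_m\eta_m^{1+s}=O(\eta_0^s).$$

For every other $w^0\in W$, Lemma 11 keeps the sequence in the box. It is therefore the training sequence of the actual network. The losses are analytic near the box, so Theorem 1 completes the proof. ∎

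**Proof of Theorem 3.** Suppose $w^m\to w^*$, and let $I\ne\emptyset$ be the zero set of $w^*$. The other coordinates of $w^*$ have modulus at least $\delta_1$, since otherwise (7) would make $y^m$ diverge. So for some $n_0$ the sequence is also the trajectory of the system $(n_0,I)$. There are countably many such systems. It suffices to show, in each of them and for $i\in I$, that the event $\{x_m=w_i^m\to0\}$ is null.

On this event there are infinitely many crossings, and $\tau_k\to0$ by (18). Apply Lévy's lemma to the events $\{\tau_k^*\ge c_1\}$. By (21), $\sum\bar\eta_k^{\,\alpha}<\infty$ almost surely on the event.

Apply it again to $Y_k=\tau_k^*\psi(\bar\eta_k)/\bar\eta_k\in[0,1]$. By (21), $\mathbb E(Y_k\mid\mathcal F_k)\le C\bar\eta_k^{\,\alpha}$, so $\sum Y_k<\infty$. The function $\psi(\eta)/\eta$ is nondecreasing, and $\tau_k^*=\tau_k$ for large $k$. For such $k$,

$$\sum_{m_k\le m<m_{k+1}}\psi(\eta_m)\le Y_k.$$

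If the event had positive probability, we would obtain $\sum\psi(\eta_m)<\infty$, a contradiction. For $p<p_*$ we have $\psi(\eta)=\eta$, so the series diverges by (A2). ∎

**Proof of Theorem 4.** We may assume $\alpha\ge1$. Note that $\eta_0\to0$ as $s\to0$. There are countably many isolated stationary points. So it suffices to treat the part of $W$ whose flow lines tend to one minimizer $w^*$. Let $I$ be its zero set and $S$ its support. If either set is empty, omit the corresponding conditions below.

*Step 1: a trapping neighborhood.* Choose a closed ball $B$ about $w_S^*$ on which all coordinates exceed $\delta_1$ in modulus, and on which $w_S^*$ is the only critical point and the only minimizer of $E_S$. Choose $b>0$ with $E_S>E(w^*)+3b$ on $\partial B$. Let $g_b>0$ be the minimum of $|\nabla E_S|_2$ on $B\cap\{E_S\ge E(w^*)+b\}$. Take $\delta'\le\delta/2$ so small that the first term of the error bound in (26) is at most $g_b/4$ when $|y_i|\le\delta'$ on $I$. Put

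$$U=\{y:\ |y_i|<\delta'\ (i\in I),\ \ y_S\in\operatorname{int}B,\ \ E_S(y_S)<E(w^*)+b\}.$$

After discarding a set of arbitrarily small measure, we have a compact set $W'$ of initial points and a time $T$ at which all their flow lines lie in $U$. Let $n_0$ be the first multiple of $J$ with $t_{n_0}\ge T$.

*Step 2: reaching $U$.* We claim the following for small $h$. If $w^0\in W'$, and $\eta_0$ and all kicks before $n_0$ are at most $h$, then $y^{n_0}\in U$.

Otherwise take counterexamples with $h\to0$ and convergent initial points. By (24), $\rho_m\le Ch$ for $m<n_0$. Interpolate $y^m$ linearly at the times $t_m$. For every $a>0$, the speed of a coordinate is eventually uniformly bounded wherever its modulus exceeds $a$. Hence a subsequence converges uniformly on $[0,T]$.

Summing (7) over cycles shows that each coordinate of the limit satisfies (5) wherever it is nonzero. By (25), it cannot leave zero. The limit is therefore a flow line from $W'$, and it lies in the open set $U$ at time $T$. This contradiction proves the claim.

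*Step 3: staying and converging.* Suppose also that, along the trajectory of the system $(n_0,I)$, the numbers $h_i^m$ with $i\in I$ are at most $h$ and tend to zero. While this trajectory remains where the auxiliary and original systems agree, its kicks on $S$ are $O(\eta_m)$, and $\rho_m\le Ch$.

For small $h$, (25) keeps $|y_i^m|\le\delta'$ on $I$, and so $|e_k|_2\le g_b/2$. By (27), $E_S(v_k)$ decreases whenever it is at least $E(w^*)+b$. The steps are $O(h)$, so $v_k$ remains in $B\cap\{E_S<E(w^*)+2b\}$. By induction, the two trajectories agree forever.

Now (24) gives $\rho_m\to0$. Then (25) gives $y_I^m\to0$, and so $e_k\to0$. By (27) and $\sum\gamma_k=\infty$, a subsequence of $v_k$ tends to $w_S^*$. Repeating the trapping argument with arbitrarily small $b$ gives $w^m\to w^*$.

*Step 4: the exceptional set.* Fix $h$ as above, and take $s$ so small that $R\sigma_0\le\delta$ and $t_{n_0}\le T+1$. By (23) and Lemma 8, if $\eta_m$ is small, a kick larger than $h$ occurs only at a crossing with $\varepsilon_k\le C_h\bar\eta_k^{\,\alpha}$.

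Apply (20) and (22) to the system $(n_0,\{1,\dots,d\})$ for the kicks in Step 2, and to $(n_0,I)$ for those in Step 3. The probability that any of these kicks exceeds $h$ is at most

$$C_{h,T}\Big(s+\frac1{\log(1/\eta_0)}\Big),$$

which tends to zero with $s$. For every smaller threshold, the same estimate at late times shows that the expected number of kicks above it is finite. So the kicks in Step 3 tend to zero almost surely. ∎

## 5. Conclusions

The oscillation caused by the $L_{1/2}$ penalty need not prevent convergence. With the learning rate of [1], the unsmoothed method reaches a stationary point of the true error function, and its pruned weights tend to zero with exponent $1/6$. For general rates, convergence to sparse limits is governed by the series $\sum\eta_m^{4/3}$, whatever the constant momentum and the order of the samples. For $p<(3-\sqrt5)/2$, no rate satisfying (A2) yields sparse limits from a set of positive measure, so the method itself must be modified.

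Theorems 2 and 4 allow an exceptional set of small measure, and we do not claim that it is null. Momentum coefficients that depend on the iterates are not covered.
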